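\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_T}

\begin{document}

\title{A short convergence proof for distributed strategy-updating rules with continuous and discrete-time communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Xiao, Wei and Fang proposed a distributed rule that steers double-integrator agents to a Nash equilibrium, together with a periodic and an event-triggered implementation. In this paper, convergence is derived in all three cases from one elementary inequality, which bounds the work done on the agents by the squared norm of the force. No invariance principle or comparison equation is needed. First, the continuous-time theorem is proved with its original gains and under weaker assumptions. Then, the periodic theorem is proved with a longer admissible period. Finally, the event-triggered theorem is proved after a necessary correction of its gain condition, and with the original condition when the consensus gain is at least two.
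\end{abstract}

\section{Introduction}
Noncooperative games describe networks whose members pursue individual objectives. A basic control task in such a network is to reach a Nash equilibrium (NE) by means of local messages. Gadjov and Pavel \cite{GP} combined gradient play with a consensus protocol, through which every agent estimates the whole strategy profile. This design was extended to multi-integrator agents in \cite{RP,BG}. These rules need an uninterrupted exchange of information. In distributed optimization, that requirement has been removed by periodic and event-triggered broadcasts \cite{KCM,LSL}.

Cai, Xiao, Wei and Fang \cite{CXWF} brought such broadcasts to games of double-integrator agents. Their Theorem 1 gives convergence under continuous communication. It is proved with a set-valued Lie derivative and an invariance principle for differential inclusions. Their Theorem 2, on periodic communication, adds a Riccati comparison equation for the relative sampling error. Their Theorem 3, on the dynamic triggering mechanism of \cite{Girard}, adds an augmented Lyapunov function and a second comparison equation. We know of no other proof of these results.

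This paper shows that the state is square integrable, which makes those tools unnecessary. Its contributions are the following.

1) The agents' dynamics are reduced to one inequality, obtained by using $\int_0^T f^T\dot f\,dt\geq-\frac12\|f(0)\|^2$ twice (Lemma \ref{lem:work}). The velocity does not appear in it, and the continuous-time theorem follows by one substitution. In fact, under the monotonicity assumed in \cite{CXWF}, all positive gains work (Corollary \ref{cor}).

2) The same inequality handles both discrete-time schemes. Each scheme only has to supply an integral bound on the sampling error.

3) The proofs apply to coupled games. This needs care, since Assumption 3 of \cite{CXWF} cannot be satisfied as printed. We replace it by a consequence that every strongly monotone Lipschitz game satisfies for a suitable constant. The gain condition of the event-triggered theorem then needs a correction, as an example shows.

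Several ideas are borrowed. The signals $v$, $kx+v$ and $\cS\bx$ used below are those whose squares form the Lyapunov function of \cite{CXWF}, and $x+v/k$ is a predicted position as in \cite{RP}. Arguing with truncated integrals is classical input--output theory \cite{DV}, and a shortage of passivity is used for event-triggered optimization in \cite{LSL}. The balance between damping and a nonpotential force, in which gradient forces cost nothing, is found in the work of Attouch and Maing\'e \cite{AM}. Wirtinger-type bounds on sampling errors are standard \cite{LF}. All the estimates that we need are proved below.

Section II states the problem and the assumptions. Section III treats continuous communication, and Section IV treats the two discrete-time schemes. Section V gives two examples, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ is the Kronecker product, $\col$ stacks vectors, and $\one$ is the all-ones vector in $\mathbb{R}^N$. For signals, $\ip{f}{h}=\int_0^Tf^Th\,dt$ and $\|f\|_T^2=\ip{f}{f}$. For quantities that depend on $T$, we write $A\preceq B$ if $A-B$ is bounded above as $T$ ranges over the interval of existence of the solution. The bound may depend on the solution. In this notation, every locally absolutely continuous $f$ satisfies
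\begin{equation}\label{int}
\ip{f}{\dot f}=\tfrac12\|f(T)\|^2-\tfrac12\|f(0)\|^2\succeq0.
\end{equation}

\section{Problem formulation and Preliminaries}

\subsection{Problem Formulation}
There are $N\geq2$ agents. Agent $i$ has a strategy $x_i\in\mathbb{R}^n$, a cost $J_i(x_i,x_{-i})$ and dynamics $\dot x_i=v_i$, $\dot v_i=u_i$. An NE is a profile $x^*$ in which each $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$.

Agent $i$ keeps an estimate $\bx^i\in\mathbb{R}^{Nn}$ of the profile $x=\col(x_1,\dots,x_N)$, and the $i$th block of $\bx^i$ is $x_i$ itself. Let $\bx=\col(\bx^1,\dots,\bx^N)$. The selection matrix $\cR$ extracts the true strategies, $x=\cR\bx$, and $\cS$ extracts the remaining entries. Thus $\cR^T\cR+\cS^T\cS=I$. Put $\bx^o=\bx-\one\otimes m$, where $m=\frac1N\sum_i\bx^i$. Since $x=m+\cR\bx^o$,
\begin{equation}\label{split}
\bx=\bx^o+\one\otimes(x-\cR\bx^o).
\end{equation}
Define $F_i=\partial_{x_i}J_i$, $F(x)=\prod_iF_i(x)$ and $\bF(\bx)=\prod_iF_i(\bx^i)$.

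The communication graph has weights $a_{ij}\geq0$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$, whose second smallest eigenvalue is $\lambda_2$. We write
\[
\bL=L\otimes I_{Nn},\qquad r=\|\cR\bL\|,\qquad \ell=\|\bL\|.
\]

\begin{assumption}\label{as1}
Each $J_i$ is continuous, and convex in $x_i$.
\end{assumption}

\begin{assumption}\label{as2}
The map $F$ is $\theta$-Lipschitz in the Hausdorff distance. For some $w>0$, $(x-x')^T(d-d')\geq w\|x-x'\|^2$ whenever $d\in F(x)$ and $d'\in F(x')$.
\end{assumption}

By Lemma \ref{lem:game} below, $F$ and $\bF$ are then single-valued.

\begin{assumption}\label{as3}
$\|\bF(\bx)-F(x)\|\leq\theta\|\bx^o\|$ for all $\bx$.
\end{assumption}

\begin{assumption}\label{as4}
The graph is undirected and connected.
\end{assumption}

\begin{remark}
Assumptions \ref{as1}, \ref{as2} and \ref{as4} are those of \cite{CXWF}. Assumption 3 there includes the requirement
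\begin{equation}\label{mono}
(x-x')^T(\bF(\bx)-\bF(\bx'))\geq0\quad\text{for all }\bx,\bx',
\end{equation}
with the right side raised to $w\|\bx-\bx'\|^2$. This stronger form fails whenever $\bx\neq\bx'$ and $x=x'$, and we make no use of that inconsistency. Already \eqref{mono} implies our Assumption \ref{as3}. So our hypotheses follow from the printed ones, and also from the repaired ones with right side $w\|x-x'\|^2$ or $0$. Assumption \ref{as3} is exactly the estimate used in inequalities (7) and (9) of \cite{CXWF}.
\end{remark}

\subsection{Preliminaries}
The next lemma serves only to relate the assumptions to each other. Its arguments are standard. For related statements on $\bF$, see \cite{BG,BG2}.

\begin{lemma}\label{lem:game}
Let Assumptions \ref{as1} and \ref{as2} hold.

(1) $F$ and $\bF$ are single-valued and $\theta$-Lipschitz, $w\leq\theta$, and there is a unique NE, namely the zero of $F$.

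(2) If \eqref{mono} holds, then $\bF(\bx)=F(x)$, so Assumption \ref{as3} holds.

(3) In any case, Assumption \ref{as3} holds once $\theta$ is doubled.
\end{lemma}

Proof: (1) Let $d,d'\in F(x)$ and $h=d-d'$. Choose $d_s\in F(x+sh)$ with $d_s\to d'$ as $s\downarrow0$. Monotonicity gives $h^T(d_s-d)\geq0$, so $d=d'$. The Cauchy--Schwarz inequality gives $w\leq\theta$, and summing $\|F_i(\bx^i)-F_i(\bx'^i)\|^2\leq\theta^2\|\bx^i-\bx'^i\|^2$ shows that $\bF$ is $\theta$-Lipschitz. By convexity, the NEs are the zeros of $F$. There is exactly one, because $I-(w/\theta^2)F$ is a contraction.

(2) Take $\bx'=\one\otimes(x-sh)$ in \eqref{mono}, divide by $s$ and let $s\downarrow0$. This gives $h^T(\bF(\bx)-F(x))\geq0$ for every $h$.

(3) Both $\bF(\bx)$ and $F(x)$ lie within $\theta\|\bx^o\|$ of $\bF(\one\otimes m)=F(m)$. \hfill$\blacksquare$

From now on the origin is placed at the NE, so $F(0)=0$.

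\section{Distributed continuous-time strategy-updating rule}
Let $k,\alpha>0$, and let $\hx$ stack the most recently communicated estimates. The rule of \cite{CXWF} is
\begin{equation}\label{rule}
\begin{gathered}
\dot x=v,\qquad \dot v=-kv-g,\qquad \cS\dot{\bx}=-\alpha\cS\bL\hx,\\
g=\bF(\bx)+\frac{\alpha}{k}\cR\bL\hx.
\end{gathered}
\end{equation}
Continuous communication means $\hx=\bx$. In that case \eqref{rule} is globally Lipschitz, so its solutions exist for all $t\geq0$. The following lemma allows any piecewise continuous $\hx$.

We regard $g$ as a force and $W=-\ip{v}{g}$ as its work. Put
\begin{gather*}
p=\|x\|_T,\qquad q=\|\bx^o\|_T,\qquad u=p-kq/2,\\
\Theta=\theta+k^2\theta/4.
\end{gather*}
Assumptions \ref{as2} and \ref{as3} give
\begin{equation}\label{game}
\begin{aligned}
\ip{x}{\bF(\bx)}&\geq wp^2-\theta pq,\\
\|\bF(\bx)\|_T&\leq\theta(p+q).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:work}
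Under Assumptions \ref{as1}--\ref{as3}, every solution of \eqref{rule} satisfies
\begin{gather}
k\|v\|_T^2\preceq W\preceq\|g\|_T^2/k,\label{w1}\\
k\ip{x}{\bF(\bx)}+\alpha\ip{\bx}{\bL\hx}\preceq W.\label{w2}
\end{gather}
If $k\geq2\theta/w$ and $k>2\theta$, then
\begin{equation}\label{key}
\theta u^2+\alpha\ip{\bx}{\bL\hx}\preceq\Theta q^2+\frac{\alpha^2\|\cR\bL\hx\|_T^2}{k^2(k-2\theta)}.
\end{equation}
For any gains, if the solution exists for all $t\geq0$ and $p$, $q$, $\|\bL\hx\|_T$ are bounded, then $\bx(t)\to0$ and $v(t)\to0$.
\end{lemma}

Proof: Taking $f=v$ in \eqref{int} gives $k\|v\|_T^2\preceq W$. Hence
\[
W\preceq2W-k\|v\|_T^2\leq\|g\|_T^2/k.
\]
Now take $f=\col(kx+v,\cS\bx)$, for which $\dot f=-\col(g,\alpha\cS\bL\hx)$. This gives $k\ip{x}{g}+\alpha\ip{\cS\bx}{\cS\bL\hx}\preceq W$, which is \eqref{w2} because $\cR^T\cR+\cS^T\cS=I$.

By \eqref{game} and $kw\geq2\theta$,
\[
k\ip{x}{\bF(\bx)}\geq\theta u^2+\theta(p^2+q^2)-\Theta q^2.
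\]
Also $\|g\|_T\leq\theta p+\theta q+\frac{\alpha}{k}\|\cR\bL\hx\|_T$. The Cauchy--Schwarz inequality with weights $\theta$, $\theta$, $k-2\theta$, whose sum is $k$, yields
\[
\frac{\|g\|_T^2}{k}\leq\theta(p^2+q^2)+\frac{\alpha^2\|\cR\bL\hx\|_T^2}{k^2(k-2\theta)}.
\]
These two bounds, with \eqref{w1} and \eqref{w2}, give \eqref{key}.

In the last claim, $\bx$, $g$ and $v$ are square integrable by \eqref{split}, \eqref{game} and \eqref{w1}. So are $\dot{\bx}$ and $\dot v$, by \eqref{rule}. Thus $\|\bx\|^2+\|v\|^2$ is integrable and has an integrable derivative, so it tends to zero. \hfill$\blacksquare$

\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as4} hold, and let
\[
k>\max\Big\{\frac{2\theta}{w},\ \theta+\sqrt{\theta^2+\alpha r},\ \frac{r}{\lambda_2}\Big\},\quad
\alpha\Big(\lambda_2-\frac rk\Big)>\Theta.
\]
Under continuous communication, the strategies and all estimates converge to the unique NE from every initial state. The same holds on a weight-balanced, strongly connected digraph, with $\lambda_2$ taken from $\frac12(L+L^T)$.
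\end{theorem}

Proof: We have $k(k-2\theta)>\alpha r$, $\|\cR\bL\bx\|_T\leq rq$ and $\ip{\bx}{\bL\bx}\geq\lambda_2q^2$. So \eqref{key} becomes
\[
\theta(p-kq/2)^2+\big(\alpha\lambda_2-\alpha r/k-\Theta\big)q^2\preceq0.
\]
Hence $q$, $p$ and $\|\bL\bx\|_T\leq\ell q$ are bounded, and Lemma \ref{lem:work} gives convergence. \hfill$\blacksquare$

This proves Theorem 1 of \cite{CXWF}, together with its extension to digraphs. Its gain conditions force $\theta<4\lambda_2/r$. On undirected graphs this restriction can be removed, because a gradient force does only bounded work.

\begin{corollary}\label{cor}
Under Assumptions \ref{as1}--\ref{as4}, the conclusion of Theorem \ref{th1} holds in each of the following cases:

(1) $k\geq2\theta/w$, $k>2\theta$ and $\alpha\lambda_2>\Theta$;

(2) condition \eqref{mono} holds, and $k,\alpha>0$ are arbitrary.
\end{corollary}

Proof: By \eqref{int} with $f=\bL^{1/2}\bx$,
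\[
\ip{v}{\cR\bL\bx}=\ip{\dot{\bx}}{\bL\bx}+\alpha\|\cS\bL\bx\|_T^2\succeq0,
\]
so $W\preceq-\ip{v}{\bF(\bx)}$. In case (1), it follows that
\[
W\preceq2W-k\|v\|_T^2\preceq\|\bF(\bx)\|_T^2/k\leq\theta(p^2+q^2).
\]
So \eqref{key} holds without its last term, and $p,q$ are bounded.

In case (2), Lemma \ref{lem:game}(2) shows that $F_i$ depends on $x_i$ alone. Then $\bF(\bx)=\nabla\Phi(x)$ for the convex function $\Phi(x)=\sum_iJ_i(x_i,0)$, which is minimal at $0$. Hence $W\preceq-\Phi(x(T))\preceq0$, and \eqref{w2} gives $kwp^2+\alpha\lambda_2q^2\preceq0$. \hfill$\blacksquare$

\section{Distributed strategy-updating rule with discrete-time communication}
Now every agent broadcasts at time $0$ and at later discrete times, and $\hx^i$ is the last value of $\bx^i$ that agent $i$ has sent. Let $\be=\hx-\bx$, with blocks $\be^i$. Throughout this section,
\begin{equation}\label{k}
k\geq\max\Big\{\frac{2\theta}{w},\ \theta+\sqrt{\theta^2+2\alpha r},\ \frac{r+\ell/2}{\lambda_2}\Big\}.
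\end{equation}
In particular $k\geq2$. Put
\begin{gather*}
\gamma=\lambda_2-\frac{r}{k}-\frac{\ell}{2k},\qquad \mu=1-\frac1k,\\
Y^2=\ip{\bx}{\bL\bx},\quad H^2=\ip{\hx}{\bL\hx},\quad E^2=\ip{\be}{\bL\be}.
\end{gather*}

We need a few facts about the graph. The rows of $\cR\bL$ have disjoint supports, and they are the rows of $L$ padded with zeros. So $r$ is the largest norm of a row of $L$. Every such row also occurs in $\cS\bL$, and has norm at least $\lambda_2\sqrt{1-1/N}$. Next,
\begin{equation}\label{deg}
\bz^T\bL\bz=\tfrac12\sum_{i,j}a_{ij}\|\bz^i-\bz^j\|^2\leq2\sum_id_i\|\bz^i\|^2.
\end{equation}
Since $\|\cR\bL^{1/2}\|^2=\|\cR\bL\cR^T\|=\max_id_i\leq r$, we obtain
\begin{equation}\label{graph}
\begin{gathered}
\lambda_2/\sqrt2\leq r\leq\|\cS\bL\|,\qquad \lambda_2\leq\ell\leq2r,\\
\|\cR\bL\hx\|_T^2\leq rH^2,\qquad 0\leq\gamma\leq\mu\lambda_2.
\end{gathered}
\end{equation}

By \eqref{k}, $k(k-2\theta)\geq2\alpha r$, so the last term of \eqref{key} is at most $\alpha H^2/(2k)$. As $2\ip{\bx}{\bL\hx}=Y^2+H^2-E^2$, inequality \eqref{key} gives
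\begin{equation}\label{key2}
\theta u^2+\alpha D\preceq\Theta q^2,\qquad D=\tfrac12(Y^2+\mu H^2-E^2).
\end{equation}
Finally, $Y\leq H+E$ and the Cauchy--Schwarz inequality give $(k-2)Y^2\leq(k-1)(H^2+(k-2)E^2)$. Dividing by $k$, we get
\begin{equation}\label{D}
D\geq\mu Y^2-\tfrac12(k-1)E^2.
\end{equation}

\subsection{Periodic Communications}

\begin{theorem}\label{th2}
Let Assumptions \ref{as1}--\ref{as4} and \eqref{k} hold, and let $\alpha\gamma>\Theta$. Define $\xi>0$ and $b$ by
\[
\xi^2=\frac{\alpha\gamma-\Theta}{\alpha(r/k+k\ell/2)},\qquad b=\alpha\|\cS\bL\|.
\]
If the agents broadcast with a period $\Delta<\xi/(b+b\xi)$, then the strategies and all estimates converge to the unique NE from every initial state.
\end{theorem}

The constants $\xi$ and $b$ are those of \cite[Theorem 2]{CXWF}. The bound on the period there, with $a=(\theta+1)/\alpha$, is
\[
\tau=\frac1a\ln\Big(1+\frac{a\xi}{a+b+b\xi}\Big)<\frac{\xi}{b+b\xi}.
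\]
So Theorem \ref{th2} contains that result.

Proof: Solutions exist for all $t\geq0$, since \eqref{rule} is globally Lipschitz between broadcasts. Let $\varepsilon=\|\be\|_T$ and $c=\alpha\gamma-\Theta$. We have $\mu Y^2\geq\gamma q^2$ and $\frac{\alpha k}{2}E^2\leq\frac{\alpha k\ell}{2}\varepsilon^2\leq c\varepsilon^2/\xi^2$. By \eqref{key2} and \eqref{D}, there is a constant $C\geq0$ such that
\begin{equation}\label{Q}
\theta u^2+cq^2\leq cQ^2,\qquad Q=\varepsilon/\xi+C.
\end{equation}
In particular $q+\varepsilon\leq(1+\xi)Q$, so $\|\cS\dot{\bx}\|_T\leq b(1+\xi)Q$.

The velocity obeys the same bound. Indeed, $k\geq2$ gives $\theta(1+k/2)\leq\Theta$, so \eqref{Q} and the Cauchy--Schwarz inequality yield
\[
\theta(p+q)\leq\theta|u|+\Theta q\leq\sqrt{\theta c+\Theta^2}\,Q\leq\alpha\gamma Q.
\]
Since $\alpha(\gamma+r/k)\leq\alpha\lambda_2\leq2\alpha r\leq kb$, we get
\[
\|g\|_T\leq\alpha\gamma Q+\frac{\alpha r}{k}(1+\xi)Q\leq kb(1+\xi)Q.
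\]
By \eqref{w1}, $\|v\|_T^2\preceq b^2(1+\xi)^2Q^2$.

If $t_0$ is the last broadcast before $t$, then $\|\be(t)\|^2\leq(t-t_0)\int_{t_0}^t\|\dot{\bx}\|^2$. Integrating over each sampling interval and adding gives
\[
\varepsilon^2\leq\frac{\Delta^2}{2}\big(\|v\|_T^2+\|\cS\dot{\bx}\|_T^2\big)\preceq\Delta^2b^2(1+\xi)^2\Big(\frac{\varepsilon}{\xi}+C\Big)^2.
\]
As $\Delta b(1+\xi)<\xi$, the quantity $\varepsilon$ is bounded. By \eqref{Q}, so are $q$, $p$ and $\|\bL\hx\|_T\leq\ell(q+\varepsilon)$. Lemma \ref{lem:work} completes the proof. \hfill$\blacksquare$

\subsection{Dynamic Event-triggered Communications}
Let $\beta=\alpha r/k+(\alpha-1)k\ell/2$, which is $\beta_1+\beta_2$ in \cite{CXWF}. Fix $b_0,\rho,\eta_i(0)>0$. Agent $i$ computes
\begin{equation}\label{eta}
\begin{aligned}
\phi_i&=(2d_i+\beta)\|\be^i\|^2-\tfrac12\sum_ja_{ij}\|\hx^i-\hx^j\|^2,\\
\dot\eta_i&=-b_0\eta_i-\phi_i,
\end{aligned}
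\end{equation}
and it broadcasts as soon as $\phi_i\geq\rho\eta_i$.

\begin{theorem}\label{th3}
Let Assumptions \ref{as1}--\ref{as4} and \eqref{k} hold. Suppose that either

(a) $(\alpha-1)\gamma>\Theta-r/k$ and $\alpha\geq2$, or

(b) $(\alpha-1)\gamma>\Theta+r/k$.

\noindent Then, from every initial state, there is no Zeno behavior, and the strategies and all estimates converge to the unique NE.
\end{theorem}

Proof: In both cases $\alpha>1$, so $\kappa=\beta/\ell>0$. Between events $\dot\eta_i\geq-(b_0+\rho)\eta_i$, and hence
\begin{equation}\label{pos}
\eta_i(t)\geq\eta_i(0)e^{-(b_0+\rho)t}>0.
\end{equation}
A broadcast by agent $i$ makes $\phi_i\leq0$, so no agent broadcasts twice at one instant. The solution is therefore defined up to the first accumulation point $T_\infty\leq\infty$ of the event times.

Summing and integrating \eqref{eta} shows that $\int_0^T\sum_i\phi_i\,dt\leq\sum_i\eta_i(0)$. By \eqref{deg}, this gives $(1+\kappa)E^2\preceq H^2$, so
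\begin{equation}\label{D2}
2D\succeq Y^2+\frac{(k-1)\kappa-1}{k}E^2.
\end{equation}
We claim that $\alpha D\succeq\sigma Y^2$ for some $\sigma>\Theta/\lambda_2$.

Let $\alpha\geq2$, in which case (b) implies (a). Add $\alpha-2$ times \eqref{D} to \eqref{D2}. Since $\kappa\geq(\alpha-1)k/2$, the coefficient of $E^2$ is at least $(k-1)/2-1/k\geq0$. So we may take $\sigma=1+(\alpha-2)\mu$, and by (a),
\[
\Theta<(\alpha-2)\gamma+(\gamma+r/k)\leq\sigma\lambda_2.
\]
Let $\alpha<2$, so that (b) holds. By (b) and \eqref{graph}, $s=(\alpha-1)(k-1)>r/\lambda_2>0.7$. Thus
\[
(k-1)\kappa\geq\frac{ks}{2}+\frac{k-1+s}{2k}>0.7+0.4>1.
\]
By \eqref{D2} we may take $\sigma=\alpha/2$, and $\sigma\lambda_2>(\alpha-1)\lambda_2>\Theta$.

The claim, \eqref{key2} and $\lambda_2q^2\leq Y^2$ show that $Y$, $q$ and $p$ are bounded. Then $(1+\kappa)E^2\preceq H^2\leq(Y+E)^2$ bounds $E$, $H$ and $\|\bL\hx\|_T\leq\sqrt{\ell}H$. By \eqref{w1} and \eqref{rule}, $\|\dot{\bx}\|_T$ is bounded too.

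If $T_\infty$ were finite, the path $\bx$ would thus have finite length on $[0,T_\infty)$. But some agent would broadcast infinitely often, and by \eqref{pos} and the triggering rule, its estimate would move at least a fixed positive distance between consecutive broadcasts. Hence $T_\infty=\infty$, and Lemma \ref{lem:work} gives convergence. \hfill$\blacksquare$

\begin{remark}
Theorem 3 of \cite{CXWF} has the first inequality of (a) and no lower bound on $\alpha$. With a consistent version of Assumption 3, that statement is false for $\alpha=1/2$, as Section V shows. The proof in \cite{CXWF} estimates the term $(\alpha-1)\bx^T\bL\bx$ with the coefficient $\alpha\lambda_2$. With the correct coefficient $(\alpha-1)\lambda_2$, it requires exactly (b). We do not decide whether the printed inequality suffices for $1\leq\alpha<2$.
\end{remark}

\begin{remark}
Assumption \ref{as2} excludes kinks in $x_i$, such as the terms $|x_i-c_i|$ that motivate \cite{CXWF}. They can be restored without changing the gains. Add a finite convex function $h_i(x_i)$ to each $J_i$, and let $h=\sum_ih_i$. The NE is still unique, being the fixed point of the contraction $\operatorname{prox}_{\delta h}\circ(I-\delta F)$ with $\delta=w/\theta^2$. Place it at the origin, and move linear terms between $J_i$ and $h_i$ so that $F(0)=0\in\partial h(0)$. Now $\dot v=-kv-g-\zeta$ with $\zeta\in\partial h(x)$. We have $\ip{x}{\zeta}\geq0$ and $\ip{v}{\zeta}=h(x(T))-h(x(0))\succeq0$, so \eqref{w1} and \eqref{w2} remain valid. The proofs of Theorems \ref{th1}--\ref{th3} again make $\bx$ and $\dot{\bx}$ square integrable. Thus $\bx\to0$ along every solution defined for all $t\geq0$.
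\end{remark}

\section{Examples}
The first example shows that the hypotheses admit coupled, nonpotential games. Two agents are joined by an edge of weight one, so $\lambda_2=\ell=2$ and $r=\sqrt2$. Their costs are
\[
J_1=\frac{x_1^2+2x_1x_2}{20},\qquad J_2=\frac{x_2^2-2x_1x_2}{20}.
\]
Assumptions \ref{as1}--\ref{as4} hold with $w=0.1$ and $\theta=0.1\sqrt2$, while \eqref{mono} fails. For $k=4$ and $\alpha=2$, we have $\gamma\approx1.40$, $\Theta\approx0.71$ and $r/k\approx0.35$. The gain conditions of all three theorems are satisfied.

The second example shows that the condition $\alpha\geq2$ cannot simply be deleted from Theorem \ref{th3}(a). Take the cycle on six agents with unit weights, so $d_i=2$, $\lambda_2=1$, $\ell=4$ and $r=\sqrt6$. Let $J_i=x_i^2/40$, so $\theta=w=0.05$ and \eqref{mono} holds. Choose $\alpha=1/2$ and any $k\in[2+\sqrt6,5]$. Then \eqref{k} holds, with equality at the left endpoint, and
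\[
(\alpha-1)\gamma>-0.06>-0.12>\Theta-r/k.
\]
However, $2d_i+\beta=4+\sqrt6/(2k)-k<0$. Hence $\phi_i\leq0<\rho\eta_i$ at all times, and no agent broadcasts after time $0$. By \eqref{rule}, $x(t)\to-\frac{\alpha}{k\theta}\cR\bL\bx(0)$. This limit differs from the NE whenever $\cR\bL\bx(0)\neq0$.

\section{Conclusions}
One bound on the work done on the agents gives the convergence of the rule of \cite{CXWF} under continuous, periodic and event-triggered communication. The first two theorems hold with their original constants under weaker assumptions. The third holds with a corrected sign, and as printed when $\alpha\geq2$. If only Assumptions \ref{as1}, \ref{as2} and \ref{as4} are imposed, all the results hold with $\theta$ equal to twice the Lipschitz constant of $F$. We leave open whether this factor can be removed.

\begin{thebibliography}{11}
\bibitem{GP}
D. Gadjov and L. Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' \emph{IEEE Transactions on Automatic Control}, vol. 64, no. 3, pp. 1077--1092, 2019.

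\bibitem{RP}
A. R. Romano and L. Pavel, ``Dynamic NE seeking for multi-integrator networked agents with disturbance rejection,'' \emph{IEEE Transactions on Control of Network Systems}, vol. 7, no. 1, pp. 129--139, 2020.

\bibitem{BG}
M. Bianchi and S. Grammatico, ``Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents,'' arXiv:1911.12266, 2019.

\bibitem{KCM}
S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, pp. 254--264, 2015.

\bibitem{LSL}
M. Li, L. Su, and T. Liu, ``Distributed optimization with event-triggered communication via input feedforward passivity,'' arXiv:2003.01933, 2020.

\bibitem{CXWF}
X. Cai, F. Xiao, B. Wei, and F. Fang, ``Distributed continuous-time strategy-updating rules for noncooperative games with discrete-time communication,'' arXiv:2110.09078, 2021.

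\bibitem{Girard}
A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Transactions on Automatic Control}, vol. 60, no. 7, pp. 1992--1997, 2015.

\bibitem{DV}
C. A. Desoer and M. Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. New York: Academic Press, 1975.

\bibitem{AM}
H. Attouch and P.-E. Maing\'e, ``Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol. 17, no. 3, pp. 836--857, 2011.

\bibitem{LF}
K. Liu and E. Fridman, ``Wirtinger's inequality and Lyapunov-based sampled-data stabilization,'' \emph{Automatica}, vol. 48, no. 1, pp. 102--108, 2012.

\bibitem{BG2}
M. Bianchi and S. Grammatico, ``Nash equilibrium seeking under partial decision information: Monotonicity, smoothness and proximal-point algorithms,'' in \emph{61st IEEE Conference on Decision and Control}, 2022.
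\end{thebibliography}

\end{document}
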